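\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{tikz}
\usetikzlibrary{arrows.meta}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\ncl}{\mathtt{ncl}}
\newcommand{\icl}{\mathtt{icl}}
\newcommand{\iss}{\mathtt{iss}}
\newcommand{\isn}{\mathtt{isn}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\NP}{\ensuremath{\mathsf{NP}}}
\newcommand{\MaxP}{\textup{\textsc{Max $\Gamma$-Cycle Packing}}}
\newcommand{\PerP}{\textup{\textsc{Perfect $\Gamma$-Cycle Packing}}}
\newcommand{\dia}{\hfill$\diamond$}

\title{A Short Proof and a Correction of the Complexity Dichotomy for
International Kidney Exchange with Country-Specific Parameters}
\author{Claude}
\date{Autonomous unpublished manuscript}

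\begin{document}
\maketitle

\begin{abstract}
In an international kidney exchange programme, a tuple $\Gamma$ of
country-specific parameters bounds the length of an exchange cycle and the size
and number of its segments in each country. Colley, Manlove, Paulusma and Zhang
gave a complexity dichotomy for finding a maximum cycle packing that respects a
fixed~$\Gamma$. Their proof uses fourteen hardness lemmas. We give a
self-contained proof with two short reductions, one from 3-dimensional matching
and one from directed Hamiltonian cycle. The proof covers every $\Gamma$ in their
model and shows that the statement needs two corrections. First, one
polynomial-time solvable family is missing from the original list. Second, if some
country can take part in no cycle at all, then a perfect packing never exists, so
hardness can be asserted only for the maximisation problem.
\end{abstract}

\section{Introduction}\label{s-intro}

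A patient who needs a kidney may have a living donor with whom they are not
compatible. A kidney exchange programme arranges such recipient-donor pairs in
cycles, with each donor giving to the next recipient. When several countries merge
their pools into an \emph{international kidney exchange programme} (IKEP), more
cycles become available, but not all of them can be carried out. Each country has
its own limit on the length of a national cycle, and there is a joint limit for
international cycles. A country may also restrict how often an international cycle
visits it, and how many of its pairs take part in one visit. These limits form a
tuple~$\Gamma$. The problem \MaxP{} asks for disjoint cycles that obey $\Gamma$
and cover as many pairs as possible, and \PerP{} asks whether all pairs can be
covered.

\subsection{Existing Results}\label{s-related}

For a single country, Abraham, Blum and Sandholm~\cite{ABS07} proved hardness for
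every finite length limit of at least~$3$, using 3-dimensional matching. If the
limit is $2$ or there is no limit, the problem is solved by matching
algorithms~\cite{ABS07,RSU05}. Manthey~\cite{Ma08} classified the directed cycle
cover problem for arbitrary sets of permitted lengths, building on work of Hell,
Kirkpatrick, Kratochv\'{\i}l and K\v{r}\'{\i}\v{z}~\cite{HKKK88} on undirected
graphs. In these results, only the length of a cycle matters.

Country-specific parameters were studied by Mincu, Bir\'o, Gyetvai, Popa and
Verma~\cite{MBGPV21} by means of integer programming. Colley, Manlove, Paulusma
and Zhang~\cite[Theorem~2]{CMPZ25} then stated a dichotomy over all fixed
$\Gamma$. It lists seven cases in which \MaxP{} is polynomial-time solvable and
asserts that \PerP{} is \NP-complete in all others. Their proof, the only one we
know of, combines the result of~\cite{ABS07} with fourteen hardness lemmas, based
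on ten gadgets, and five further lemmas of case analysis.

\subsection{Our Focus}\label{s-focus}

Our subject is this dichotomy; the results of~\cite{CMPZ25} on mechanism design
play no role here. We ask:
\begin{itemize}
\item[--] \emph{Do the hard cases have a common cause that leads to a short proof?}
\end{itemize}

\subsection{Our New Results}\label{s-new}

We read the countries along a cycle as a word, and we allow a vertex of a gadget
to stand for a whole word. A single gadget, a triangle with a path of $2$-cycles
attached, then handles all hard cases but one (Lemma~\ref{l-main}). This includes
the single-country result of~\cite{ABS07}. The remaining case encodes directed
Hamiltonian cycle with no gadget at all (Lemma~\ref{l-ham}).

The gadget has clear ancestors. The use of one two-state gadget per triple
follows~\cite{ABS07}. The attached path covers one of its two ends, like the
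\emph{clamps} of~\cite{HKKK88,Ma08}. Blocking a route by an overlong segment, or
by too many segments, is an idea of~\cite{CMPZ25}. Besides the use of words, our
saving is that we do not confine cycles to gadgets, so we never have to list the
permitted cycles. It is enough to block one route, in one direction.

The resulting dichotomy, Theorem~\ref{t-main} in Section~\ref{s-complexity},
differs from~\cite[Theorem~2]{CMPZ25} in two places, and neither change can be
avoided unless $\mathsf{P}=\NP$. First, suppose that international cycle length
and the numbers of visits are unbounded, and that each country either permits no
transplant between two of its own pairs or sets no limits. Then \MaxP{} is
polynomial-time solvable. The original list contains this case only when all
countries make the same choice. Second, \PerP{} is trivial if some country can
take part in no cycle. Every other assertion of the original theorem is proved as
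stated.

\section{Preliminaries}\label{s-prelim}

We use the model and notation of~\cite{CMPZ25}. Graphs are directed, unless stated
otherwise, and have no loops or parallel arcs. We write
$\langle v_1,\ldots,v_s\rangle$ for a directed cycle of \emph{length} $s\geq 2$. A
\emph{cycle packing} is a set of vertex-disjoint cycles. Its \emph{size} is the
number of vertices it covers, and it is \emph{perfect} if it covers them all.

Let $\N=\{1,\ldots,n\}$ be the set of countries. An \emph{$n$-partitioned graph}
$(G,\V)$ is a graph $G$ with a partition $\V=(V_1,\ldots,V_n)$ of its vertices
into non-empty sets. A cycle is \emph{national} if it lies within one $V_i$, and
\emph{international} otherwise. A \emph{$V_i$-segment} of an international cycle
is a maximal subpath with all its vertices in $V_i$. (Maximality is implicit
in~\cite{CMPZ25}.)

A \emph{set of country-specific parameters} is a tuple
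$\Gamma=(n,\icl,\ncl,\iss,\isn)$, where
$\icl,\ncl_i\in\{0,2,3,\ldots\}\cup\{\infty\}$ and
$\iss_i,\isn_i\in\{1,2,\ldots\}\cup\{\infty\}$ for $i\in\N$. A
\emph{$\Gamma$-cycle} is either
\begin{itemize}
\item a national cycle in some $V_i$ of length at most $\ncl_i$; or
\item an international cycle of length at most $\icl$ that has, for every
$i\in\N$, at most $\isn_i$ $V_i$-segments, each with at most $\iss_i$ vertices.
\end{itemize}
A \emph{$\Gamma$-cycle packing} is a cycle packing made of $\Gamma$-cycles. Given
$(G,\V)$, \MaxP{} asks for one of maximum size, and \PerP{} asks whether there is
a perfect one. The tuple $\Gamma$ is fixed. If $n=1$, then $\icl$ has no effect
and we set $\icl=0$; so $\icl\geq 2$ implies $n\geq 2$.

\paragraph{Words.}
A \emph{word} is a non-empty finite sequence of letters from $\N$, and $i^k$ is
the letter $i$ repeated $k$ times. A path or cycle \emph{spells} the sequence of
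the countries of its vertices, which for a cycle is defined up to rotation. This
word alone determines whether a cycle is a $\Gamma$-cycle. We call a word of
length at least~$2$ \emph{feasible} if the cycles that spell it are
$\Gamma$-cycles. A word is \emph{forbidden} if it is not a block of consecutive
letters of any feasible word. Rotations of feasible words are feasible, so no path
in a $\Gamma$-cycle spells a forbidden word.

If $\icl\geq 2$, then $ij$ is feasible for all distinct $i,j\in\N$. Hence a
country $i$ occurs in no feasible word exactly when $\icl=\ncl_i=0$. We call such
a country \emph{idle}.

\paragraph{Classical results.}
We use only the following facts. A maximum matching in an undirected
graph~\cite{Ed65} and a maximum weight perfect matching in a bipartite
graph~\cite{Ku55} can be found in polynomial time, and the next two problems are
\NP-complete~\cite{Ka72}.
\begin{itemize}
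\item \textsc{3-Dimensional Matching}: given disjoint sets $X,Y,Z$ of equal size
and $T\subseteq X\times Y\times Z$, is there a \emph{perfect matching}, that is, a
set $M\subseteq T$ in which each element of $X\cup Y\cup Z$ occurs exactly once?
\item \textsc{Directed Hamiltonian Cycle}: does a given graph have a cycle through
all its vertices?
\end{itemize}

\section{The Complexity of Finding Maximum Cycle Packings}\label{s-complexity}

\subsection{The Polynomial Cases}

We say that $\Gamma$ is
\begin{itemize}
\item \emph{separable} if $\icl=0$ and $\ncl_i\in\{0,2,\infty\}$ for all $i\in\N$;
\item \emph{pairwise} if $\icl\geq 2$, $\ncl_i\in\{0,2\}$ for all $i\in\N$, and at
least one of the following holds:
  \begin{itemize}
  \item $\icl=2$;
  \item $n=2$, $\iss=(1,1)$ and $\icl=3$;
  \item $n=2$, $\iss=(1,1)$ and $\min\{\isn_1,\isn_2\}=1$;
  \end{itemize}
\item \emph{local} if $\icl=\infty$ and, for all $i\in\N$, $\isn_i=\infty$ and
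$(\ncl_i,\iss_i)\in\{(0,1),(\infty,\infty)\}$.
\end{itemize}

\begin{lemma}\label{l-pair}
Let $\icl\geq 2$. Then $\Gamma$ is pairwise if and only if every feasible word has
length~$2$.
\end{lemma}

\begin{proof}
Suppose $\Gamma$ is pairwise. National $\Gamma$-cycles have length~$2$, and so do
international ones if $\icl=2$. In the other two cases, an international
$\Gamma$-cycle alternates between the two countries. It then has length $2k$ and
$k$ segments in each country for some $k$, which forces $k=1$.

Suppose $\Gamma$ is not pairwise. If some $\ncl_i\geq 3$, then $iii$ is feasible.
Otherwise $\icl\geq 3$. Now $123$ is feasible if $n\geq 3$, and $iij$ with
$j\neq i$ is feasible if $\iss_i\geq 2$. This leaves $n=2$ and $\iss=(1,1)$. Then
$\icl\geq 4$ and $\isn_1,\isn_2\geq 2$, so $1212$ is feasible.
\end{proof}

The two algorithms in the next proof are standard~\cite{ABS07,RSU05}.

\begin{lemma}\label{l-easy}
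If $\Gamma$ is separable, pairwise or local, then \MaxP{} is polynomial-time
solvable.
\end{lemma}

\begin{proof}
Let $\Gamma$ be pairwise. By Lemma~\ref{l-pair}, it suffices to find a maximum
matching in the undirected graph whose edges are the $\Gamma$-cycles of $G$ of
length~$2$.

Let $\Gamma$ be local. For each $i$ with $(\ncl_i,\iss_i)=(0,1)$, delete all arcs
within $V_i$. No $\Gamma$-cycle uses these arcs, and every remaining cycle is a
$\Gamma$-cycle. Form a bipartite graph with vertices $v^+,v^-$ and an edge
$v^+v^-$ of weight~$0$ for every vertex $v$, and an edge $u^+v^-$ of weight~$1$
for every remaining arc $(u,v)$. Its perfect matchings correspond to the cycle
packings, with weight equal to size, so we take one of maximum weight.

Let $\Gamma$ be separable. We treat each $G[V_i]$ on its own. We take no cycles if
$\ncl_i=0$, use maximum matching if $\ncl_i=2$, and use the bipartite graph of
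$G[V_i]$ if $\ncl_i=\infty$.
\end{proof}

\subsection{The Two Reductions}

A \emph{labelled graph} is a graph $H$ in which every vertex carries a word. A
path or cycle of $H$ spells the concatenation of the labels along it. A
\emph{feasible cover} of $H$ is a perfect cycle packing whose cycles all spell
feasible words. We call $\Gamma$ \emph{hard} if it is \NP-hard to decide whether a
labelled graph has a feasible cover.

\begin{lemma}\label{l-expand}
If $\Gamma$ is hard, then \MaxP{} is \NP-hard. If in addition no country is idle,
then \PerP{} is \NP-complete.
\end{lemma}

\begin{proof}
Given a labelled graph $H$, replace each vertex $v$ by a path $P_v$ that spells
its label, and each arc $(u,v)$ by an arc from the last vertex of $P_u$ to the
first vertex of $P_v$. A cycle that meets $P_v$ contains all of $P_v$. Hence the
feasible covers of $H$ correspond to the perfect $\Gamma$-cycle packings of the
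new graph.

To make every $V_i$ non-empty, add one new component for each country $i$: an
isolated vertex of $V_i$ if $i$ is idle, and a fixed $\Gamma$-cycle that meets
$V_i$ otherwise. Call the result $G$, and let $d$ be the number of idle countries.
Then $H$ has a feasible cover if and only if the maximum size of a $\Gamma$-cycle
packing of $G$ is $|V(G)|-d$. For $d=0$ this means that $G$ has a perfect one.
Finally, \PerP{} is in \NP, since a proposed packing can be checked in polynomial
time.
\end{proof}

The next lemma is the core of the proof.

\begin{lemma}\label{l-main}
Suppose there are words $a,b,w_0,\ldots,w_m$, with $m\geq 2$ even, such that
\begin{enumerate}
\item[\textup{(i)}] $aw_0b$ is feasible;
\item[\textup{(ii)}] $w_{k-1}w_k$ is feasible for $k=1,\ldots,m$; and
\item[\textup{(iii)}] $aw_0w_1\cdots w_m$ is forbidden.
\end{enumerate}
Then $\Gamma$ is hard.
\end{lemma}

\begin{figure}[t]
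\centering
\begin{tikzpicture}[>={Stealth},thick,
  own/.style={circle,draw,minimum size=9.5mm,inner sep=0pt},
  elt/.style={rectangle,draw,minimum size=7.5mm}]
\node[elt,label=left:{$a$}] (x) at (0,1) {$x$};
\node[elt,label=left:{$b$}] (y) at (0,-1) {$y$};
\node[own,label=below:{$w_0$}] (t0) at (1.8,0) {$t_0$};
\node[own,label=below:{$w_1$}] (t1) at (3.7,0) {$t_1$};
\node[own,label=below:{$w_2$}] (t2) at (5.6,0) {$t_2$};
\node[minimum size=9.5mm] (dd) at (7.4,0) {$\cdots$};
\node[own,label=below:{$w_{m-1}$}] (tl) at (9.2,0) {$t_{m-1}$};
\node[elt,label=below:{$w_m$}] (z) at (11.1,0) {$z$};
\draw[->] (x) -- (t0);
\draw[->] (t0) -- (y);
\draw[->] (y) -- (x);
\foreach \p/\q in {t0/t1,t1/t2,t2/dd,dd/tl,tl/z}{
  \draw[->] (\p) to[bend left=20] (\q);
  \draw[->] (\q) to[bend left=20] (\p);}
\end{tikzpicture}
\caption{The gadget of Lemma~\ref{l-main} for a triple $t=(x,y,z)$, with labels
next to the vertices. Only the square vertices are shared with other gadgets.}
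\label{f-gadget}
\end{figure}

\begin{proof}
Let $(X,Y,Z,T)$ be an instance of \textsc{3-Dimensional Matching}. We build a
labelled graph $H$. The elements of $X$, $Y$ and $Z$ are vertices, labelled $a$,
$b$ and $w_m$, respectively. For each $t=(x,y,z)\in T$, add new vertices
$t_0,\ldots,t_{m-1}$, labelled $w_0,\ldots,w_{m-1}$, and write $t_m=z$. Then add
the arcs of the cycles
\[
\langle x,t_0,y\rangle \qquad\text{and}\qquad
\langle t_{k-1},t_k\rangle\quad (k=1,\ldots,m);
\]
see Figure~\ref{f-gadget}. An arc $(y,x)$ that arises from several triples is
added once. The words are fixed, so the construction takes polynomial time.

First let $M$ be a perfect matching. For $t\in M$, take $\langle x,t_0,y\rangle$
and the cycles $\langle t_{k-1},t_k\rangle$ with $k$ even. For $t\notin M$, take
the cycles $\langle t_{k-1},t_k\rangle$ with $k$ odd. Every vertex is covered
exactly once, and the cover is feasible by (i) and~(ii).

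Conversely, let $\C$ be a feasible cover, and let $M$ be the set of triples
$t=(x,y,z)$ for which $\C$ uses the arc $(x,t_0)$. Every arc that leaves a vertex
of $X$ has this form. So each $x\in X$ lies in exactly one triple of $M$, and
$|M|=|X|$.

Let $t=(x,y,z)\in M$, and let $C\in\C$ be the cycle through $x$. The successor of
$t_0$ on $C$ is $y$ or~$t_1$. Suppose it is $t_1$. Then $C$ has at least three
vertices, so it does not use two opposite arcs. It must therefore continue along
the whole path $x,t_0,t_1,\ldots,t_m$, which contradicts~(iii). Hence $\C$ uses
the arc $(t_0,y)$.

Now neither arc between $t_0$ and $t_1$ is used, so $t_1$ can be covered only by
$\langle t_1,t_2\rangle$. Repeating this argument along the path, we find that
$\C$ contains $\langle t_{k-1},t_k\rangle$ for every even $k$, and in particular
$\langle t_{m-1},z\rangle$. Thus the predecessor of $y$ in $\C$ is $t_0$ and the
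predecessor of $z$ is $t_{m-1}$. Each of these two vertices determines $t$, so no
other triple of $M$ contains $y$ or $z$. As $|M|=|Y|=|Z|$, the set $M$ is a
perfect matching.
\end{proof}

Lemma~\ref{l-main} needs a forbidden word, and there may be none if only national
cycles are restricted. For that situation we use the familiar device of forcing
the permitted cycles through one place; compare~\cite[Lemma~3.7]{HKMPSY25}.

\begin{lemma}\label{l-ham}
If $\icl=\iss_i=\infty$ and $\ncl_i<\infty$ for some $i\in\N$, then $\Gamma$ is
hard.
\end{lemma}

\begin{proof}
Let $H$ be an instance of \textsc{Directed Hamiltonian Cycle}. Label one vertex
$r$ with a letter $j\neq i$, and all other vertices with $i^{\ncl_i+1}$. A cycle
through $r$ spells $ji^p$ for some $p\geq 1$, which is feasible. A cycle that
avoids $r$ spells $i^p$ for some $p>\ncl_i$, which is not. So the feasible covers
of $H$ are exactly its Hamiltonian cycles.
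\end{proof}

\subsection{The Dichotomy}

\begin{theorem}\label{t-main}
Let $\Gamma$ be a set of country-specific parameters. If $\Gamma$ is separable,
pairwise or local, then \MaxP{} is polynomial-time solvable. Otherwise \MaxP{} is
\NP-hard and, provided that no country is idle, \PerP{} is \NP-complete.
\end{theorem}

\begin{proof}
The first claim is Lemma~\ref{l-easy}. Suppose $\Gamma$ is not separable, pairwise
or local. By Lemma~\ref{l-expand}, it suffices to show that $\Gamma$ is hard. Let
$c=\min\{\icl,\isn_1,\ldots,\isn_n\}$.

\medskip\noindent
\textbf{Case 1: $c=0$.}
Then $\icl=0$. As $\Gamma$ is not separable, $3\leq\ncl_i<\infty$ for some $i$.
The feasible words that contain $i$ are the words $i^p$ with $2\leq p\leq\ncl_i$.
So Lemma~\ref{l-main} applies with $m=2\,\ncl_i$ and $a=b=w_0=\cdots=w_m=i$.

\medskip\noindent
\textbf{Case 2: $0<c<\infty$.}
Then $\icl\geq 2$. By Lemma~\ref{l-pair}, some feasible word has length at
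least~$3$. Write it as $aw_0b$, where $w_0$ is its second letter; this gives~(i).
Choose $i$ with $c=\min\{\icl,\isn_i\}$, and any $j\neq i$. Let $m=2c+4$, and let
$w_1,\ldots,w_m$ be single letters that alternate between $i$ and $j$, with
$w_1\neq w_0$. Consecutive letters differ, which gives~(ii). Of the $c+2$ letters
$i$ in $w_1\cdots w_m$, all but one stand between two letters $j$. So a cycle with
a path that spells this word is international, has length greater than $c$, and
has more than $c$ $V_i$-segments. This gives~(iii), and Lemma~\ref{l-main}
applies.

\medskip\noindent
\textbf{Case 3: $c=\infty$.}
Now international cycles are restricted only by segment size. As $\Gamma$ is not
local, $(\ncl_i,\iss_i)\notin\{(0,1),(\infty,\infty)\}$ for some $i$. Let
$s=\iss_i$ and $j\neq i$. If $s=\infty$, then $\ncl_i<\infty$ and
Lemma~\ref{l-ham} applies. Otherwise we apply Lemma~\ref{l-main} with $m=2$ and
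the following words.
\[
\renewcommand{\arraystretch}{1.25}
\begin{array}{c|cccc|ccc}
 & a & b & w_0=w_2 & w_1 & aw_0b & w_0w_1 & aw_0w_1\\ \hline
s=1 & j & ji & i & i & jiji & ii & jii\\
2\leq s<\infty & i & j & i^{s-1} & ij & i^sj & i^sj & i^{s+1}j
\end{array}
\]
In both rows, $aw_0b$ and $w_0w_1$ are feasible; for the word $ii$ we use that
$s=1$ implies $\ncl_i\geq 2$. The word $w_1w_2$ is a rotation of $w_0w_1$, so it
is feasible too. Finally, $aw_0w_1w_2$ contains both the letter $j$ and the block
$i^{s+1}$, so it is forbidden.
\end{proof}

We close this section by comparing Theorem~\ref{t-main}
with~\cite[Theorem~2]{CMPZ25}.

\begin{remark}
The separable tuples are Cases 1--2 of that theorem, and the pairwise tuples are
Cases 3--5. Its Cases 6 and~7 are the local tuples in which all countries have the
same pair $(\ncl_i,\iss_i)$. The other local tuples, such as
\[
n=2,\quad \icl=\infty,\quad \ncl=(0,\infty),\quad \iss=(1,\infty),\quad
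\isn=(\infty,\infty),
\]
are classified there as \NP-complete. By Lemma~\ref{l-easy}, this would imply
$\mathsf{P}=\NP$. The case analysis in~\cite[Appendix~A.2]{CMPZ25} moves away from
Cases 6 and~7 by changing one of the vectors $\ncl$, $\iss$, $\isn$ at a time,
whereas these tuples differ from both cases in two vectors.\dia
\end{remark}

\begin{remark}
The proviso on idle countries is necessary. Every $V_i$ is required to be
non-empty, so if a country is idle, then no instance has a perfect $\Gamma$-cycle
packing. For example, let $n=2$, $\icl=0$ and $\ncl=(3,0)$. This is not among the
seven cases of~\cite{CMPZ25}, and \MaxP{} is indeed \NP-hard, but \PerP{} is
trivial. If empty sets $V_i$ are allowed, the proviso can be dropped: omit the
extra components in the proof of Lemma~\ref{l-expand}.\dia
\end{remark}

\section{Conclusion}\label{s-conc}

We have proved the dichotomy of Colley, Manlove, Paulusma and Zhang, in corrected
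form, from two matching algorithms and two reductions. The proof of
Lemma~\ref{l-main} uses nothing about $\Gamma$ except that the permitted cycles
are determined by the words they spell. It may therefore help in classifying the
further parameters of~\cite{MBGPV21}, which limit the number of countries on a
cycle and the number of pairs that one country contributes to it. Another natural
question is whether an equally short classification exists when chains started by
non-directed donors are allowed.

\end{document}
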